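# Fast Fourier transforms for all permutation groups and for finite groups with no composition factor over a large field

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier space algorithms on the symmetric group, such as Kondor's branch–and–bound method for the quadratic assignment problem, owe their speed to Young's orthogonal form. For a general permutation group no substitute has been available, and the best general bound for the Fourier transform is $O(|G|^{\omega/2+\epsilon})$, where $\omega$ is the exponent of matrix multiplication.

In this paper we show that a chain of subgroups with small indices is all that is needed. Every permutation group $G$ of degree $n$ has a Fourier transform taking $O(n^3|G|)$ operations. In each irreducible representation, of dimension $d$, any group element can be applied to a vector in $O(n^3d)$ operations.

By exploiting repetitions inside this algorithm, we then prove that every finite group has a Fourier transform taking $O(q^C|G|\log^4|G|)$ operations. Here $C$ is an absolute constant, and $q\ge2$ bounds the field sizes of the composition factors of Lie type. This proves the conjectured bound $|G|\log^{O(1)}|G|$ whenever $q\le\log^{O(1)}|G|$, in particular for all classical groups over a fixed field. The case of large fields remains open. All bounds count exact complex arithmetic with precomputed constants, in suitably chosen orthonormal bases.

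## 1 Introduction

Given a nontrivial finite group $G$ and a complete system of its irreducible representations (irreps), the **Fourier transform** of $f\colon G\to\mathbb C$ consists of the matrices

$$\widehat f(\rho)=\sum_{g\in G}f(g)\,\rho(g).\tag{1.1}$$

It is a linear map with $|G|$ inputs and $|G|$ outputs. A long–standing conjecture says that, for a suitable choice of irreps, it can always be computed in $|G|\log^{O(1)}|G|$ operations (see [15]).

We use the customary model of linear straight–line programs [4]. An **operation** forms $ax+by$ from two available values $x,y$ and two complex constants $a,b$. The program may depend on $G$, and neither preparing it nor moving data is charged. Logarithms are to base 2, and $C$ denotes absolute constants, not always the same.

Our starting point is Kondor's algorithm for the quadratic assignment problem [12], which searches the tree of cosets of $\mathbb S_1<\mathbb S_2<\dots<\mathbb S_n$ while storing only Fourier matrices. Kondor points out that this scheme makes sense on any finite group. However, both its fast transform and its fast branching step come from a special feature of $\mathbb S_n$: coset representatives factor into adjacent transpositions, which are sparse in Young's orthogonal form. A general subgroup of $\mathbb S_n$ need not contain any such elements.

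We show that they are unnecessary. Instead of factoring group elements, we place the group algebra and the algebra of functions on $G$ at opposite corners of a grid of algebras, and cross the grid one cell at a time. Each cell contributes one sparse unitary matrix. This leads to three results.

**(a)** If $1=G_0<G_1<\dots<G_r=G$ is any chain of subgroups, with indices $t_i=[G_i:G_{i-1}]$, then in irreps adapted to the chain (1.1) can be computed in

$$|G|\,\big(\sqrt{t_1}+\dots+\sqrt{t_r}\,\big)^2\tag{1.2}$$

operations (Theorem 6.1). For every $G\le\mathbb S_n$ this gives $O(n^3|G|)$, the order of Clausen's bound for $\mathbb S_n$ itself.

**(b)** Let $q\ge2$, and suppose that each non-abelian composition factor of $G$ is alternating, sporadic, or of Lie type over a field with at most $q$ elements. Then in suitable irreps (1.1) can be computed in $O(q^C|G|\log^4|G|)$ operations (Theorem 6.2). This is our main result. It places no restriction on the ranks of the factors, on the primes dividing $|G|$, or on how the factors are assembled.

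**(c)** In the setting of (a), each $\rho(g)$ can be applied to a vector in $d_\rho(\sum_i\sqrt{t_i})^2$ operations, where $d_\rho$ is the dimension of $\rho$ (Proposition 7.1). This supplies a fast Fourier space branching step for every permutation group.

Results (a) and (c) are elementary. Result (b) also uses known facts about the finite simple groups. It falls short of the full conjecture because of the factor $q^C$.

**Related work** Fast transforms along subgroup chains go back to Beth [2] and Clausen [5]. Quasi-linear bounds are known for symmetric groups [5][14], supersolvable groups [1] and certain wreath products [20]. The recent preprint [23] obtains them for solvable groups and for $SL_2(\mathbb F_q)$. Thus the solvable case of (b) is not new, and $SL_2(\mathbb F_q)$ for large $q$ is a case which (b) does not reach.

The separation of variables method of Maslen, Rockmore and Wolff [16][18] applies to classical groups, but its cost per group element is exponential in the rank. For example, [18] gives $O(4^nq^n|G|)$ for $GL_n(\mathbb F_q)$. For arbitrary groups Umans [21], following Hsu and Umans [11], proved the bound $O(|G|^{\omega/2+\epsilon})$. None of our bounds involves $\omega$.

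Several of our tools have precedents. Obtaining block diagonal matrices from Schur's lemma is the basis of [16], and double cosets are used in [17]. Changes of basis between towers of algebras are familiar in subfactor theory, as commuting squares and Ocneanu's connections [9][19]. Our grid is modeled on Fomin's growth diagrams [8].

Lotti and Romani [13] showed that applying an $s\times s$ matrix to sufficiently many vectors costs $s^{1+o(1)}$ per vector. We need a polylogarithmic overhead with only quasi-polynomially many vectors, which we prove in Section 5. That proof combines the embedding of matrix products in abelian group algebras [6] with random selection in the style of [7].

## 2 Towers of algebras and their coordinates

All our algebras are finite dimensional algebras of operators closed under adjoints, and subalgebras contain the identity. For each irrep $\alpha$ of such an algebra we fix a Hilbert space $V_\alpha$, of dimension $d_\alpha$, on which it acts. If $\mathcal A\subseteq\mathcal B$, then $m_{\alpha\beta}$ is the multiplicity of the irrep $\alpha$ of $\mathcal A$ in the irrep $\beta$ of $\mathcal B$. Other standard facts are collected in Appendix A.

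We say that $\mathcal A\subseteq\mathcal B$ has **index at most** $t$ if $\mathcal B=x_1\mathcal A+\dots+x_t\mathcal A$ for some $x_1,\dots,x_t$. These bounds multiply along successive inclusions.

PROPOSITION 2.1. *If $\mathcal A\subseteq\mathcal B$ has index at most $t$, then*

$$\sum_\beta m_{\alpha\beta}^2\le t\ \text{ for each }\alpha,\qquad\sum_\alpha m_{\alpha\beta}\le t\ \text{ for each }\beta.\tag{2.3}$$

*Proof.* The module $\mathcal B\otimes_{\mathcal A}V_\alpha$ has dimension at most $td_\alpha$. By Frobenius reciprocity it contains $\beta$ exactly $m_{\alpha\beta}$ times, so $\sum_\beta m_{\alpha\beta}d_\beta\le td_\alpha$. Since $d_\beta\ge m_{\alpha\beta}d_\alpha$, the first inequality follows. We also get $d_\alpha\ge d_\beta/t$ whenever $m_{\alpha\beta}>0$. Substituting this in $d_\beta=\sum_\alpha m_{\alpha\beta}d_\alpha$ gives the second. ■

A **splitting** of $\mathcal A\subseteq\mathcal B$ is a choice, for each $\beta$, of a unitary isomorphism of $\mathcal A$–modules

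$$V_\beta\longrightarrow\bigoplus_\alpha V_\alpha\otimes\mathbb C^{m_{\alpha\beta}}.$$

A **tower** is a sequence $\mathbb C=\mathcal T_0\subseteq\mathcal T_1\subseteq\dots\subseteq\mathcal T_N$ with a splitting of each inclusion. Let $V$ be an irreducible $\mathcal T_N$–module. Applying the splittings from the top down breaks $V$ into one dimensional pieces. This gives a unitary map $U\colon V\to\mathbb C^{\dim V}$, which we call the **coordinate map** of the tower.

A **layer of width** $s$ is a unitary matrix which, after reordering its rows and its columns, is block diagonal with blocks of size at most $s$. Multiplying a vector by it takes at most $s$ operations per coordinate.

PROPOSITION 2.2. *Suppose that two towers agree, except that one passes through $\mathcal A\subseteq\mathcal B\subseteq\mathcal C$ where the other passes through $\mathcal A\subseteq\mathcal B'\subseteq\mathcal C$. Let $U$ and $U'$ be their coordinate maps. Then, up to reordering, $UU'^{-1}$ is a direct sum of copies of unitary matrices $M_{\alpha\beta}$ of size $m_{\alpha\beta}$, where $\alpha$ and $\beta$ range over the irreps of $\mathcal A$ and $\mathcal C$. In particular, if $\mathcal A\subseteq\mathcal C$ has index at most $t$, then $UU'^{-1}$ is a layer of width $\sqrt t$.*

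*Proof.* Both coordinate maps proceed in three stages. The first splits $V$ into copies of the $V_\beta$, and the third splits each $V_\alpha$ into lines. These two stages are the same for both towers.

In the second stage each tower applies its own unitary $\mathcal A$–isomorphism $V_\beta\to\bigoplus_\alpha V_\alpha\otimes\mathbb C^{m_{\alpha\beta}}$ to every copy of $V_\beta$. By Schur's lemma these two isomorphisms differ by a map $\bigoplus_\alpha I\otimes M_{\alpha\beta}$. The third stage acts only on the first tensor factor, so it preserves this form. Finally, $m_{\alpha\beta}\le\sqrt t$ by (2.3). ■

Equivalently, each tower determines an orthonormal basis of $\mathrm{Hom}_{\mathcal A}(V_\alpha,V_\beta)$, and $M_{\alpha\beta}$ converts between the two. We call a pair $(\alpha,\beta)$ with $m_{\alpha\beta}>0$ a **type**. Blocks of the same type are equal as matrices, which will matter in Section 6.

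## 3 Formulating the Fourier transform on a grid

Fix a chain

$$1=G_0<G_1<\dots<G_r=G,\qquad t_i=[G_i:G_{i-1}],\tag{3.4}$$

and a system of unitary irreps adapted to it. Note that $r\le\log|G|$ and $\sum_i\log t_i=\log|G|$.

Two kinds of operators act on $\mathbb C[G]$. The first are the left translations $L_g$. The second are pointwise multiplications by functions on $G$. Let $\mathcal F_j$ be the algebra of functions that are constant on each coset $xG_j$. Each $L_g$ normalizes $\mathcal F_j$, so for $0\le i,j\le r$

$$\mathcal A_{i,j}=\mathrm{span}\{\,\phi L_g\mid\phi\in\mathcal F_j,\ g\in G_i\,\}\tag{3.5}$$

is an algebra. It grows with $i$ and shrinks with $j$. At the corners of this grid, $\mathcal A_{0,r}$ consists of the scalars, $\mathcal A_{r,0}$ of all matrices, and $\mathcal A_{0,0}$ of the diagonal matrices, while $\mathcal A_{r,r}$ is the group algebra.

PROPOSITION 3.1. *The inclusion $\mathcal A_{i-1,j}\subseteq\mathcal A_{i,j}$ has index at most $t_i$, and $\mathcal A_{i,j}\subseteq\mathcal A_{i,j-1}$ has index at most $t_j$.*

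*Proof.* For the first inclusion use the $L_x$, with $x$ ranging over representatives of $G_i/G_{i-1}$. For the second, partition $G$ into sets $Y_1,\dots,Y_{t_j}$, each made up of exactly one $G_{j-1}$–coset from every $G_j$–coset. Then $\mathcal F_{j-1}=\sum_a1_{Y_a}\mathcal F_j$, and hence $\mathcal A_{i,j-1}=\sum_a1_{Y_a}\mathcal A_{i,j}$. ■

Once a splitting is chosen on every edge of the grid, each monotone lattice path from $(0,r)$ to $(r,0)$ is a tower. It therefore has a coordinate map on the irreducible $\mathcal A_{r,0}$–module $\mathbb C[G]$. The two extreme paths give the input and the output of the Fourier transform.

PROPOSITION 3.2. *The coordinate map of the path through $(0,0)$ is a monomial matrix. For a suitable choice of splittings, the coordinate map of the path through $(r,r)$ is*

$$f\longmapsto\Big(\sqrt{d_\rho/|G|}\ \widehat f(\rho)\Big)_\rho.\tag{3.6}$$

*Proof.* The irreducible $\mathcal A_{0,0}$–submodules of $\mathbb C[G]$ are exactly the coordinate axes. This proves the first statement.

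For the second, recall from Appendix A that the irreducible $\mathcal A_{r,j}$–modules are $W_\tau=\mathbb C[G]\otimes_{\mathbb C[G_j]}V_\tau$, where $\tau$ is an irrep of $G_j$. Whenever an irrep $\sigma$ of $G_{j-1}$ occurs as a diagonal block of $\tau$, let $\iota\colon V_\sigma\to V_\tau$ be the inclusion of that block, and define

$$\Phi_\iota\colon W_\sigma\to W_\tau,\qquad\Phi_\iota(x\otimes v)=c_\iota\;x\otimes\iota v,\qquad c_\iota=\sqrt{\frac{d_\tau}{t_jd_\sigma}}.$$

These are maps of $\mathcal A_{r,j}$–modules. We claim that for fixed $\sigma$ they together form a unitary map, and hence a splitting.

By equivariance it is enough to check this on the part of $W_\sigma$ lying over the coset $G_j$. There

$$\Phi_\iota\Phi_{\iota'}^\dagger=c_\iota c_{\iota'}\sum_{x\in G_j/G_{j-1}}\tau(x)\,\iota\iota'^\dagger\,\tau'(x)^{-1},$$

which intertwines $\tau'$ with $\tau$. It is zero if $\tau\ne\tau'$. Otherwise it is a scalar matrix with trace $c_\iota^2t_j\operatorname{tr}(\iota'^\dagger\iota)$. This trace is $d_\tau$ if $\iota=\iota'$, and zero if not. So the combined map has orthonormal rows. It is square, because $\sum_\tau m_{\sigma\tau}d_\tau=t_jd_\sigma$, and the claim follows.

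Composing these splittings for $j=1,\dots,r$ sends $f=\sum_gf(g)\,g\otimes1$ to the family of vectors

$$\sqrt{d_\rho/|G|}\ \sum_gf(g)\,\rho(g)\,\iota_r\cdots\iota_1(1).$$

The vectors $\iota_r\cdots\iota_1(1)$ run through the standard bases of the $V_\rho$, so these are the columns of the matrices in (3.6). The rest of the path consists of the group algebras $\mathcal A_{i,r}\cong\mathbb C[G_i]$. There we split the adapted irreps into their diagonal blocks, which just reads off the entries of each column. ■

We use these splittings on the path through $(r,r)$, and arbitrary ones on all other edges. For $1\le i,j\le r$, the **cell** $(i,j)$ consists of

$$\mathcal A=\mathcal A_{i-1,j},\qquad\mathcal B=\mathcal A_{i,j},\qquad\mathcal B'=\mathcal A_{i-1,j-1},\qquad\mathcal C=\mathcal A_{i,j-1}.\tag{3.7}$$

PROPOSITION 3.3. *The map (3.6) is a product of a monomial unitary matrix and $r^2$ layers $T_{i,j}$, one for each cell, where $T_{i,j}$ has width $\sqrt{t_it_j}$.*

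*Proof.* Start with the path through $(0,0)$ and visit the cells in the order of Figure 1. When cell $(i,j)$ is reached, the path consists of straight segments joining

$$(0,r),\quad(0,j),\quad(i-1,j),\quad(i-1,j-1),\quad(r,j-1),\quad(r,0).$$

It thus contains $\mathcal A\subseteq\mathcal B'\subseteq\mathcal C$, and we replace $\mathcal B'$ by $\mathcal B$. By Propositions 2.2 and 3.1 this multiplies the coordinate map by a layer $T_{i,j}$ of width $\sqrt{t_it_j}$. After the last cell the path goes through $(r,r)$, and Proposition 3.2 applies. ■

```
function fourier(f) {
    v ← coordinates of f for the path through (0,0) ;
    for j = 1 to r do
        for i = 1 to r do
            v ← T(i,j) v ;
        end
    end
    multiply the entries of v belonging to each ρ by sqrt(|G|/d_ρ) ;
    return v ;
}
```

Figure 1: The Fourier transform along an arbitrary chain of subgroups.

## 4 Cyclic steps

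We call step $i$ of the chain **cyclic** if $G_{i-1}$ is normal in $G_i$ and $t_i$ is prime. We now show that such steps are cheap even when the prime is large.

An inclusion $\mathcal A\subseteq\mathcal B$ is a **cyclic extension** of prime degree $p$ if $\mathcal B=\bigoplus_{a=0}^{p-1}u^a\mathcal A$, where $u$ is a unitary element that normalizes $\mathcal A$ and has $u^p\in\mathcal A$. Write $\kappa(\cdot)$ for the number of irreps of an algebra or a group. By Clifford theory (Appendix A), a cyclic extension satisfies

$$m_{\alpha\beta}\le1,\qquad\#\{(\alpha,\beta)\mid m_{\alpha\beta}=1\}\le\kappa(\mathcal A)+\kappa(\mathcal B).\tag{4.8}$$

PROPOSITION 4.1. *If step $i$ is cyclic, then every $\mathcal A_{i-1,j}\subseteq\mathcal A_{i,j}$ is a cyclic extension. If step $j$ is cyclic, then so is every $\mathcal A_{i,j}\subseteq\mathcal A_{i,j-1}$.*

*Proof.* In the first case take $u=L_g$ with $g\in G_i\setminus G_{i-1}$.

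In the second case let $p=t_j$, and let $\chi$ be a one dimensional character of $G_j$ with kernel $G_{j-1}$. Choose representatives $x$ of $G/G_j$, and define the function $u$ by $u(xh)=\chi(h)$ for $h\in G_j$. Then $u^p=1$ and $\mathcal F_{j-1}=\bigoplus_au^a\mathcal F_j$. Moreover $u(yh)=u(y)\chi(h)$ for all $y\in G$, so $\phi(y)=u(y)/u(g^{-1}y)$ belongs to $\mathcal F_j$ for every $g$. Since $uL_gu^{-1}=\phi L_g$, the element $u$ normalizes $\mathcal A_{i,j}$. ■

PROPOSITION 4.2. *If steps $i$ and $j$ are both cyclic, then each block of $T_{i,j}$ is either monomial or, up to monomial factors, the ordinary Fourier matrix of order $t_i$. Hence $T_{i,j}$ can be applied in $O(|G|\log t_i)$ operations.*

*Proof.* Use the notation (3.7), let $p=t_i$, and let $u=L_g$ be as in the first case above. Fix a type $(\alpha,\beta)$ and put $E=\mathrm{Hom}_{\mathcal A}(V_\alpha,V_\beta)$. We may assume that $\dim E\ge2$.

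For an irrep $\gamma$ of $\mathcal B$, let $E_\gamma$ consist of the maps in $E$ whose image lies in the $\gamma$–isotypic component of $V_\beta$. Define $E_{\gamma'}$ likewise for the irreps $\gamma'$ of $\mathcal B'$. All four sides of the cell are multiplicity free by (4.8), so these subspaces have dimension at most one. The nonzero ones are the axes of the two bases related by $M_{\alpha\beta}$.

Since $\alpha$ occurs in at least two irreps of $\mathcal B$, it extends to $\mathcal B$. In its $p$ extensions $u$ acts as $\zeta^ku_0$, where $u_0$ is fixed and $\zeta$ is a primitive $p$th root of unity. Define a unitary operator on $E$ by

$$Z\psi=\beta(u)\,\psi\,u_0^{-1}.$$

On the line $E_\gamma$ belonging to the $k$th extension, $Z$ acts as $\zeta^k$. Thus $Z^p=I$, the eigenvalues of $Z$ are distinct, and $\dim E\le p$.

On the other hand, $u$ normalizes $\mathcal B'$, so $Z$ permutes the lines $E_{\gamma'}$. If it fixes them all, they are its eigenlines, and $M_{\alpha\beta}$ is monomial. Otherwise, as $p$ is prime, they form a single cycle, and are spanned by unit vectors $e,Ze,\dots,Z^{p-1}e$. The eigenvectors of $Z$ are then $\sum_a\zeta^{-ka}Z^ae$, which gives the Fourier matrix. That matrix can be applied in $O(p\log p)$ operations [3]. ■

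## 5 Applying one matrix to many vectors

For a group such as $Sp_{2n}(\mathbb F_2)$ every chain has an index exponential in $n$, and we have no formula for the blocks $M_{\alpha\beta}$. We will see, however, that most of the work consists of applying the same block many times. The next result shows that this alone makes a block cheap, whatever its entries.

PROPOSITION 5.1. *For $s,b\ge2$, any fixed matrix $M\in\mathbb C^{s\times s}$ can be applied to $b$ vectors in*

$$O\Big(sb\,(\log s)^3\;2^{\,C(\log s)^2/\log b}\Big)\tag{5.9}$$

*operations.*

*Proof.* Let $k=\lceil\log s\rceil$. After padding with zeros, we index the rows and columns of $M$ by $P,Q\in\{\pm1\}^k$. We will obtain many products by $M$ from one convolution on the abelian group

$$\Gamma=(\mathbb Z_3^2)^{k\times m},$$

where the integer $m\ge1$ is chosen at the end.

View an element of $\Gamma$ as a $k\times m$ array of sites, each with a state in $\mathbb Z_3^2$. A site is **loaded** if its state is $(0,\pm1)$, and **spent** if its state is $(\pm1,0)$. Let $h(x)$ be the number of spent sites of $x$ minus the number of loaded sites.

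A **selector** is a set of $k$ sites, one in each row. Fix a list of selectors $S_1,\dots,S_N$. A **slot** is a pair $(\nu,z)$, where $z$ assigns states to the sites outside $S_\nu$. Its input positions $x(\nu,z,Q)\in\Gamma$ are obtained by completing $z$ with the state $(0,Q_l)$ at the site of $S_\nu$ in row $l$. Its output positions $y(\nu,z,P)$ use the states $(P_l,0)$ instead.

The slot is **good** if no $S_{\nu'}$ with $\nu'\ne\nu$ is entirely loaded in $x(\nu,z,Q)$ or entirely spent in $y(\nu,z,P)$. This condition does not depend on $P$ and $Q$. Distinct good slots have disjoint sets of input positions, since such a position determines $\nu$, and then $z$.

*Counting good slots.* Choose the selectors independently and uniformly, and for a given $\nu$ choose $z$ uniformly. For $\nu'\ne\nu$, the probability that $S_{\nu'}$ is entirely loaded in $x(\nu,z,Q)$ is

$$\theta=\Big(\frac1m+\Big(1-\frac1m\Big)\frac29\Big)^k\le\Big(\frac29\Big)^ke^{7k/(2m)}.$$

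The probability that it is entirely spent in $y(\nu,z,P)$ is the same. Take $N=\lceil1/(4\theta)\rceil$. Then a slot fails to be good with probability at most $2(N-1)\theta<1/2$, so for some list at least half of the $N9^{km-k}$ slots are good.

Fix this list. Among the good slots, keep those for which $h(z)$ lies in the most common residue class modulo $4k+1$. Their number $b_0$ satisfies

$$9^{km}\ \ge\ 2^kb_0\ \ge\ \frac{(2/9)^k\,9^{km}}{8\theta(4k+1)}\ \ge\ \frac{9^{km}\,e^{-7k/(2m)}}{40k}.\tag{5.10}$$

*The convolution.* Store one input vector in the input positions of each kept slot, and zeros elsewhere. This defines $v\colon\Gamma\to\mathbb C$. Let $e(\nu,P,Q)\in\Gamma$ have state $(P_l,-Q_l)$ at the site of $S_\nu$ in row $l$, and state zero at all other sites. Define the convolution

$$w(y)=\sum_{\nu',P',Q}M_{P'Q}\;v\big(y-e(\nu',P',Q)\big).\tag{5.11}$$

Let $y=y(\nu,z,P)$ be an output position of a kept slot, and suppose that $x=y-e(\nu',P',Q)$ is an input position of some kept slot. Then $h(y)-h(x)\equiv2k\pmod{4k+1}$. Since $x$ and $y$ differ only on $S_{\nu'}$, we also have $|h(y)-h(x)|\le2k$. Therefore $h(y)-h(x)=2k$.

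This forces every site of $S_{\nu'}$ to be loaded in $x$ and spent in $y$. The slot is good, so $\nu'=\nu$. The states of $x$ on $S_\nu$ are $(P_l-P'_l,Q_l)$ and are loaded, so $P'=P$. Hence

$$w\big(y(\nu,z,P)\big)=\sum_QM_{PQ}\;v\big(x(\nu,z,Q)\big),$$

and (5.11) computes all $b_0$ products at once.

*The cost.* Convolution with a fixed kernel on $\Gamma\cong\mathbb Z_3^{2km}$ takes $O(km\,9^{km})$ operations by the abelian FFT. If $b\ge9^{km}$, we process the vectors in at most $2b/b_0$ groups. By (5.10) the total cost is

$$O\big(sb\,k^2m\,e^{7k/(2m)}\big).$$

For $b\ge9^k$, take $m=\min\{k,\lfloor\log b/(k\log9)\rfloor\}$. Then $b\ge9^{km}$ and $k/m=O(1+k^2/\log b)$, which gives (5.9). For $b<9^k$ we have $\log b<7\log s$, and (5.9) with $C\ge7$ covers the direct cost $s^2b$. ■

## 6 Computational complexity

To use Proposition 5.1 we must show that a layer has few types. For a finite group $K$, let

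$$\Lambda(K)=|K|/\kappa(K)\ge1$$

be the mean squared dimension of its irreps. Its reciprocal is the probability that two random elements of $K$ commute.

PROPOSITION 6.1. *For all $i$ and $j$, $\ \kappa(\mathcal A_{i,j})\le|G|\big/\sqrt{\Lambda(G_i)\Lambda(G_j)}$.*

*Proof.* Let $H_y$ be the stabilizer in $G_i$ of $y\in G/G_j$. The irreps of $\mathcal A_{i,j}$ are indexed by an orbit together with an irrep of its stabilizer, so

$$\kappa(\mathcal A_{i,j})=\frac1{|G_i|}\sum_{y\in G/G_j}|H_y|\,\kappa(H_y).$$

Now $|H_y|\,\kappa(H_y)$ counts the commuting pairs in $H_y$, and $H_y$ lies both in $G_i$ and in a conjugate of $G_j$. This number is therefore at most $|G_i|^2/\Lambda(G_i)$ and at most $|G_j|^2/\Lambda(G_j)$. Bounding it by the geometric mean of the two gives the result. ■

PROPOSITION 6.2. *Suppose that at least one of the steps $i,j$ is not cyclic. Among those that are not, let $l$ be one with the largest index, and put $t=t_l$ and $\Lambda=\Lambda(G_l)$. Then $T_{i,j}$ has width $t$, and has at most $2t^2|G|/\sqrt\Lambda$ types.*

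*Proof.* In the notation (3.7), $m_{\alpha\beta}=\sum_\gamma m_{\alpha\gamma}m_{\gamma\beta}$, where $\gamma$ ranges over the irreps of $\mathcal B$. By (2.3), each $\gamma$ contains at most $t_i$ irreps $\alpha$, and occurs in at most $t_j$ irreps $\beta$.

If neither step is cyclic, the width is $\sqrt{t_it_j}\le t$, and there are at most $t_it_j\,\kappa(\mathcal A_{i,j})$ types.

If step $i$ is cyclic, then (4.8) and (2.3) give $m_{\alpha\beta}\le\sum_\gamma m_{\gamma\beta}\le t_j$. There are at most $t_j\big(\kappa(\mathcal A_{i-1,j})+\kappa(\mathcal A_{i,j})\big)$ types.

If step $j$ is cyclic, then likewise $m_{\alpha\beta}\le\sum_\gamma m_{\alpha\gamma}\le t_i$. There are at most $t_i\big(\kappa(\mathcal A_{i,j})+\kappa(\mathcal A_{i,j-1})\big)$ types.

In each case, Proposition 6.1 bounds every $\kappa$ that appears by $|G|/\sqrt\Lambda$. ■

THEOREM 6.1. *Given a chain (3.4), let*

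$$t_*=\max_l\,t_l,\qquad\eta=\max_l\frac{(\log t_l)^2}{\log(2\Lambda(G_l))},$$

*where $l$ ranges over the steps that are not cyclic ($t_*=1$ and $\eta=0$ if there are none). In any system of unitary irreps adapted to the chain, the Fourier transform and its inverse can each be computed within each of the following numbers of operations:*

1. $|G|\big(\sum_i\sqrt{t_i}\big)^2$;
2. $O\big(t_*|G|\log^2|G|\big)$;
3. $O\big(2^{C\eta}|G|\log^4|G|\big)$.

*Proof.* The first bound is Proposition 3.3, with the initial monomial matrix and the final rescaling absorbed into the neighboring layers.

For the other two bounds, the cells with two cyclic steps cost $O(|G|\,r\sum_i\log t_i)=O(|G|\log^2|G|)$ in total, by Proposition 4.2. Every remaining layer has width $t_*$ by Proposition 6.2, which gives the second bound.

For the third, consider a remaining layer, with $t$ and $\Lambda$ as in Proposition 6.2. If $\Lambda\le t^{16}$, then $\log(2\Lambda)\le17\log t$. Hence $t\le2^{17\eta}$, and direct multiplication costs at most $2^{17\eta}|G|$.

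Otherwise put $b=\Lambda^{1/4}>t^4$. Types that occur fewer than $b$ times are multiplied directly, at a total cost of at most

$$\frac{2t^2|G|}{\sqrt\Lambda}\cdot b\cdot t^2\le2|G|.$$

Blocks of size one cost at most $|G|$ altogether. For each other type we apply Proposition 5.1 to all of its blocks at once. We have $\log b\ge\frac18\log(2\Lambda)$, and the block sizes add up to at most $|G|$, so this costs $O(2^{C\eta}|G|\log^3t)$.

It remains to sum over the cells, using $\sum_{i,j}(\log^3t_i+\log^3t_j)\le2r\log^3|G|\le2\log^4|G|$. The inverse transform is handled in the same way, with every block replaced by its adjoint. ■

COROLLARY 6.1. *In suitable unitary irreps, the Fourier transform takes at most $\frac49(n+1)^3|G|$ operations on any $G\le\mathbb S_n$, and at most $n^2q^n|G|$ operations on any $G\le GL_n(\mathbb F_q)$.*

*Proof.* In the first case use the chain $G\cap\mathbb S_k$, omitting repetitions. The $k$th index is at most $k$, and $\sum_{k\le n}\sqrt k\le\frac23(n+1)^{3/2}$. In the second case fix the $n$ basis vectors one at a time, so that each index is less than $q^n$. ■

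We now choose a good chain in an arbitrary group. For $q\ge2$, let $\mathcal K_q$ be the class of finite groups each of whose non-abelian composition factors is alternating, sporadic, or of Lie type over a field with at most $q$ elements. The Tits group is counted as sporadic. Which of the usual fields is assigned to a twisted group affects only the constant $C$. By the classification of finite simple groups, every finite group lies in some $\mathcal K_q$.

We use the theorem of Guralnick and Robinson [10] that the commuting probability of a finite group is at most the inverse square root of the index of its solvable radical. In particular,

$$\Lambda(S)\ge|S|^{1/2}\quad\text{for every non-abelian finite simple group }S.\tag{6.12}$$

PROPOSITION 6.3. *Every $G\in\mathcal K_q$ has a chain with $\eta=O(\log q)$.*

*Proof.* We build the chain from the top. Given a nontrivial $K\in\mathcal K_q$, let $S=K/N$ be a simple quotient. If $S$ has prime order, we take the cyclic step down to $N$.

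Otherwise we descend to the preimage in $K$ of a proper subgroup $R<S$, chosen so that $R\in\mathcal K_q$ and $t=[S:R]$ satisfies

$$(\log t)^2=O(\log q\cdot\log|S|).\tag{6.13}$$

The preimage is then again in $\mathcal K_q$. Commuting pairs of $K$ map to commuting pairs of $S$, so $\Lambda(K)\ge\Lambda(S)\ge|S|^{1/2}$. Thus (6.13) gives the required bound for this step. There are three cases.

If $S$ is alternating of degree $n$, let $R$ be a point stabilizer. Then $t=n$, and (6.13) is clear.

Suppose that $S$ is a classical group over $\mathbb F_{q_0}$, with $q_0\le q$, whose natural module has dimension $d\ge11$. Let $R$ be the stabilizer of a singular one dimensional subspace (an arbitrary one in the linear case). This parabolic subgroup has a single non-abelian composition factor, which is a classical group of the same kind over the same field, in dimension $d-1$ or $d-2$ [22, Chapter 3]. The natural module has at most $q_0^{2d}$ vectors, so $t\le q_0^{2d}$. The order formulas give $|S|\ge q_0^{d^2/8}$, and (6.13) follows.

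In all other cases $S$ is sporadic or of Lie type with bounded rank, so $|S|\le q^C$. Then $R=1$ satisfies (6.13). ■

Our main result follows from Proposition 6.3 and the third bound of Theorem 6.1.

THEOREM 6.2. *There is an absolute constant $C$ with the following property. For every $q\ge2$ and every nontrivial $G\in\mathcal K_q$, there is a system of unitary irreps in which the Fourier transform on $G$ and its inverse can each be computed in*

$$O\big(q^C\,|G|\log^4|G|\big)$$

*operations, with an absolute implied constant.*

COROLLARY 6.2. *For every $\epsilon>0$ there is a $\delta>0$ such that each finite group $G$ has a Fourier transform taking $O_\epsilon(|G|^{1+\epsilon})$ operations, unless $G$ has a composition factor of Lie type with rank less than $1/\delta$ over a field with more than $|G|^\delta$ elements.*

*Proof.* Take $\delta=\epsilon/(2C)$. If no field has more than $|G|^\delta$ elements, apply Theorem 6.2. Otherwise note that a simple group of Lie rank $\ell$ over $\mathbb F_q$ has at least $q^\ell$ elements, so $q>|G|^\delta$ forces $\ell<1/\delta$. ■

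## 7 Generalizations and comparison to other algorithms

**7.1 A substitute for Young's orthogonal form.** A second grid, built from the intersections familiar from the Zassenhaus lemma, factors individual representation matrices.

PROPOSITION 7.1. *Let $\rho$ belong to a system of unitary irreps adapted to (3.4). For every $g\in G$, the matrix $\rho(g)$ is a product of $r^2$ layers, of widths $\sqrt{t_it_j}$. It can therefore be applied to a vector in $d_\rho(\sum_i\sqrt{t_i})^2$ operations. For $G\le\mathbb S_n$, with the chain of Corollary 6.1, this is $O(n^3d_\rho)$.*

*Proof.* Let $\mathcal D_{i,j}=\mathbb C[G_i\cap g^{-1}G_jg]$. Intersecting with a subgroup cannot increase an index, so $\mathcal D_{i-1,j-1}\subseteq\mathcal D_{i,j}$ has index at most $t_it_j$. Each monotone path from $(0,0)$ to $(r,r)$ is a tower, with a coordinate map on $V_\rho$.

The path through $(0,r)$ consists of copies of $\mathbb C$ followed by the $\mathbb C[G_i]$. We split into diagonal blocks, so that its coordinate map is the identity.

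The path through $(r,0)$ consists of copies of $\mathbb C$ followed by the $\mathbb C[g^{-1}G_jg]$. For $j<r$, take the irreps of $g^{-1}G_jg$ to be $h\mapsto\tau(ghg^{-1})$, where $\tau$ ranges over the adapted irreps of $G_j$. Again split into diagonal blocks, but precede the top splitting by $\rho(g)$. This is allowed because $\rho(g)\rho(h)=\rho(ghg^{-1})\rho(g)$. The coordinate map of this path is $\rho(g)$.

Moving from the first path to the second crosses each cell once, and Proposition 2.2 applies. ■

**7.2 Branching in Fourier space.** Let $f\colon G_k\to\mathbb C$ be the objective function at a node of the coset tree. Its children are the functions $f_x(h)=f(xh)$ on $G_{k-1}$. Comparing the inversion formulas on $G_k$ and $G_{k-1}$, as in [12, Proposition 4.1], gives

$$\widehat f_x(\sigma)=\sum_\rho\frac{d_\rho}{t_kd_\sigma}\sum_\iota\iota^\dagger\,\rho(x^{-1})\,\widehat f(\rho)\,\iota,$$

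where $\iota$ ranges over the blocks of $\rho$ equal to $\sigma$.

Suppose that $G\le\mathbb S_n$, and that $f$ is band–limited to Fourier matrices with $D$ entries in total. By Proposition 7.1, each child can then be computed in $O(n^3D)$ operations. This concerns the branching step only. It does not bound the cost of the trace norms used for pruning, or the number of nodes visited.

**7.3 Comparison to earlier bounds.** On $\mathbb S_n$ itself, Maslen's $O(n^2\,n!)$ algorithm [14] is faster than Corollary 6.1. The gain lies in covering all subgroups. Similarly, the bound $n^2q^n|G|$ holds for every subgroup of $GL_n(\mathbb F_q)$, and for the full group it replaces the factor $4^n$ of [18] by $n^2$. Up to a final rescaling, both algorithms are products of sparse unitary matrices.

For the classical groups over a fixed field, Theorem 6.2 reduces the cost per group element from exponential to polynomial in the rank. This result is asymptotic. We have not optimized $C$, and Proposition 5.1 needs very large batches before it saves anything.

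## 8 Conclusions

We have given fast Fourier transforms for all permutation groups, and quasi-linear ones for all finite groups whose composition factors of Lie type have fields of size $\log^{O(1)}|G|$. The proof rests on three facts. (1) Any chain of subgroups factors the transform into block diagonal layers, with block sizes controlled by the indices alone. (2) A cell with two cyclic steps needs only ordinary FFTs. (3) When the groups of the chain are far from commutative, the other layers contain few distinct blocks, and a frequently repeated block can be applied by an abelian convolution.

The general conjecture remains open. By Corollary 6.2, any family of groups that fails to have exponent one must involve composition factors of bounded rank over very large fields. Such factors have no proper subgroups of small index, so the present method does not settle them.

## References

[1] U. Baum. Existence and efficient construction of fast Fourier transforms on supersolvable groups. *Comput. Complexity*, 1:235–256, 1991.

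[2] T. Beth. *Verfahren der schnellen Fourier-Transformation*. Teubner, 1984.

[3] L. I. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.*, 18:451–455, 1970.

[4] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[5] M. Clausen. Fast generalized Fourier transforms. *Theor. Comput. Sci.*, 67:55–63, 1989.

[6] H. Cohn, R. Kleinberg, B. Szegedy, and C. Umans. Group-theoretic algorithms for matrix multiplication. In *Proceedings of FOCS*, 2005.

[7] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, 9:251–280, 1990.

[8] S. Fomin. Schensted algorithms for dual graded graphs. *J. Algebraic Combin.*, 4:5–45, 1995.

[9] F. M. Goodman, P. de la Harpe, and V. F. R. Jones. *Coxeter Graphs and Towers of Algebras*. Springer, 1989.

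[10] R. M. Guralnick and G. R. Robinson. On the commuting probability in finite groups. *J. Algebra*, 300:509–528, 2006.

[11] C. C.-Y. Hsu and C. Umans. A new algorithm for fast generalized DFTs. arXiv:1707.00349.

[12] R. Kondor. A Fourier space algorithm for solving quadratic assignment problems. In *Proceedings of SODA*, 2010.

[13] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theor. Comput. Sci.*, 23:171–185, 1983.

[14] D. K. Maslen. The efficient computation of Fourier transforms on the symmetric group. *Math. Comp.*, 67:1121–1147, 1998.

[15] D. K. Maslen and D. N. Rockmore. Generalized FFTs: a survey of some recent results. In *Groups and Computation II*. AMS, 1997.

[16] D. K. Maslen and D. N. Rockmore. Separation of variables and the computation of Fourier transforms on finite groups, I. *J. Amer. Math. Soc.*, 10:169–214, 1997.

[17] D. K. Maslen and D. N. Rockmore. Double coset decompositions and computational harmonic analysis on groups. *J. Fourier Anal. Appl.*, 6:349–388, 2000.

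[18] D. Maslen, D. N. Rockmore, and S. Wolff. Separation of variables and the computation of Fourier transforms on finite groups, II. arXiv:1512.02445.

[19] A. Ocneanu. Quantized groups, string algebras and Galois theory for algebras. In *Operator Algebras and Applications*, volume 2. Cambridge University Press, 1988.

[20] D. N. Rockmore. Fast Fourier transforms for wreath products. *Appl. Comput. Harmon. Anal.*, 2:279–292, 1995.

[21] C. Umans. Fast generalized DFTs for all finite groups. In *Proceedings of FOCS*, 2019. arXiv:1901.02536.

[22] R. A. Wilson. *The Finite Simple Groups*. Springer, 2009.

[23] Quasi-linear Fourier transforms for solvable groups and for $SL_2(\mathbb F_q)$. Preprint, arXiv:2612.42441.

## 9 Appendix A: Facts from representation theory

**Adapted irreps.** Choose a system of unitary matrix irreps for each group in (3.4). The systems are **adapted** to the chain if each chosen irrep of $G_j$, restricted to $G_{j-1}$, is block diagonal with blocks equal to chosen irreps of $G_{j-1}$. Adapted systems exist for every chain, by complete reducibility and induction on $j$.

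**Commuting pairs.** A finite group $K$ has $\kappa(K)$ conjugacy classes. Summing the orders of the centralizers shows that it has exactly $|K|\,\kappa(K)$ ordered pairs of commuting elements.

**The irreps of $\mathcal A_{i,j}$.** The operators $1_yL_g$, for $y\in G/G_j$ and $g\in G_i$, have disjoint supports as matrices. They therefore form a basis, and $\mathcal A_{i,j}$ is the crossed product of $\mathcal F_j$ by $G_i$.

The projections $1_y$ decompose any module into subspaces indexed by $G/G_j$, which $G_i$ permutes. A module is irreducible exactly when it is supported on a single orbit and the stabilizer $H_y$ of a point of that orbit acts irreducibly on the subspace at $y$. The orbit and this irrep of $H_y$ determine the module, and every such pair occurs.

For $i=r$ there is one orbit, and the modules are $W_\tau=\mathbb C[G]\otimes_{\mathbb C[G_j]}V_\tau$, with

$$L_g(x\otimes v)=gx\otimes v,\qquad\phi\,(x\otimes v)=\phi(x)\;x\otimes v.$$

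The subspaces $x\otimes V_\tau$, for $x\in G/G_j$, are mutually orthogonal isometric copies of $V_\tau$.

**Clifford theory in prime degree.** Let $\mathcal B=\bigoplus_{a=0}^{p-1}u^a\mathcal A$ be a cyclic extension, and let $\alpha$ be an irrep of $\mathcal A$. The module $\mathcal B\otimes_{\mathcal A}V_\alpha$ restricts to the sum of the $p$ conjugates of $\alpha$ by powers of $u$. Since $p$ is prime, there are two cases.

If the conjugates are pairwise inequivalent, then by Frobenius reciprocity this module is irreducible. It is the only irrep of $\mathcal B$ containing $\alpha$, and it contains $\alpha$ once.

If they are all equivalent, there is a unitary $u_0$ with $u_0\alpha(a)u_0^{-1}=\alpha(uau^{-1})$ for all $a\in\mathcal A$. By Schur's lemma it can be scaled so that $u_0^p=\alpha(u^p)$. Letting $u$ act as $\zeta^ku_0$, for $k=0,\dots,p-1$, gives $p$ inequivalent extensions of $\alpha$. By counting dimensions, these are all the irreps of $\mathcal B$ containing $\alpha$.

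Thus all multiplicities are at most one. In each pair with $m_{\alpha\beta}=1$, either $\alpha$ determines $\beta$ or $\beta$ determines $\alpha$. This proves (4.8).
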